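# Averaging Optimizes Overparameterized ReLU Networks in $\tilde\Theta(N^{1/3})$ Rounds, Nearly Independently of Data Separation

Claude

*Autonomous unpublished manuscript*

## Abstract

Deng, Kamani and Mahdavi analyzed Local GD and Local SGD on wide deep ReLU networks, with $N$ training points at pairwise distance at least $\phi$ spread over several clients. We determine how far their bounds on communication can be improved. Local (S)GD needs $\Omega((N/\phi)\log(1/\epsilon))$ rounds for every synchronization gap and all step sizes up to essentially the stability threshold. Momentum and drift correction cannot remove the polynomial dependence on $1/\phi$. Nevertheless, we construct a protocol that averages one gradient combination per round and needs only $N^{1/3}\operatorname{polylog}(N/(\phi\epsilon))$ rounds. It uses the singularity of the ReLU kernel to learn a preconditioner without exchanging inputs, and so beats the optimal rate for general least squares of the same conditioning. Finally, every randomized averaging protocol in the lazy regime needs $\Omega(N^{1/3}/\log N)$ rounds to reach a small constant loss. All results hold at finite width.

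## 1 Introduction

In federated learning, clients train a common model on their own data and communicate by averaging. The main cost is the number of averaging rounds. Local SGD [1] tries to reduce it by taking $\tau$ local steps between rounds.

Deng, Kamani and Mahdavi [2] study this algorithm on deep ReLU networks, with $K$ clients holding $n$ samples each. They assume only that the inputs are unit vectors at distance at least $\phi$ from one another. After $R$ rounds they state a rate $e^{-\Omega(R)}$ for Local GD, and $e^{-\Omega(R/R_0)}$ for Local SGD, where $R_0=n^5\log^2m/\phi^2$ and $m$ is the width. They leave drift-corrected and accelerated methods open. This leads to the question we answer: *how many rounds does it take to train a wide ReLU network on separated data?*

**Contributions.** Let $N=nK$. We work in the regime of [2], where the weights stay near their initialization, and prove the following bounds.

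| Method | Rounds | |
|---|---|---|
| Local GD and Local SGD, any $\tau$ | $\Omega((N/\phi)\log(1/\epsilon))$ | Theorem 1 |
| Combinations of local gradients with shared coefficients ($n$ a power of two) | $\Omega(\min\{n,(N/\phi)^{1/3}\})$ | Theorem 2 |
| Our protocol | $N^{1/3}\operatorname{polylog}(N/(\phi\epsilon))$ | Theorem 3 |
| Every averaging protocol | $\Omega(N^{1/3}/\log N)$ | Theorem 4 |

For example, take two clients and $\phi\asymp n^{-2}$. Local SGD needs $\Omega(n^3)$ rounds, the methods of the second row need $\Omega(n)$, and the optimum is $\tilde\Theta(n^{1/3})$.

Non-smoothness is the main obstacle in [2]. In our protocol it is the source of the speedup. The ReLU kernel dominates the kernels of random hyperplane partitions at every scale, and nested partitions give matrices that are easy to invert.

**Notations.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\preceq$ for the semidefinite order, and $Z^{\circ p}$ for an entrywise power. We set $\Delta_{ab}=e_a-e_b$, and $\theta_{ab}$ is the angle between inputs $x_a$ and $x_b$. The depth $L\ge2$ is fixed. The constants $c,C$, and those hidden in $O$, $\Omega$ and $\operatorname{poly}$, depend only on $L$.

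## 2 Related Work

**Local SGD.** Communication lower bounds are known for convex objectives [3, 4], including under interpolation [5]. Their hard functions are freely designed, so they give no bound for the loss of a ReLU network. SCAFFOLD [6] and FedAc [7] add drift correction and acceleration to Local SGD.

**Convergence theory of neural networks.** We use the stability bounds of Allen-Zhu, Li and Song [8] and the concentration of the neural tangent kernel [9, 10]. The similarity of this kernel to the Laplace kernel is known [11, 12]. Lemma 2 gives the version we need, which is uniform in the bandwidth. Bounds on its smallest eigenvalue under separation appear in [13].

**Local (S)GD on neural networks.** Besides [2], convergence results include [14, 15, 16]. They are upper bounds for Local (S)GD, with rates governed by the conditioning of the problem. We know of no earlier communication lower bound in this setting.

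**Linear systems.** The closest results concern matrix–vector products. Building on the behavior of conjugate gradients with outlying eigenvalues [17], one can solve a system $H\alpha=y$ with $\tilde O(\kappa^{1/3})$ products, where $\kappa=\operatorname{tr}H/\lambda_{\min}(H)$. Liu et al. [18] prove this rate and its optimality for general matrices. In our setting $\kappa$ can be of order $N/\phi$. Braverman et al. [19] introduced the Wishart lower bound that our Lemma 5 adapts; see also [20].

Our protocol draws on random partition kernels and their preconditioners [21], multilevel preconditioning [22], and chains of decreasing regularizers [23].

## 3 Problem Setup

The sets $S_1,\dots,S_K$ partition $[N]$ into parts of size $n$. Client $i$ holds $(x_a,y_a)\in\mathbb R^d\times\mathbb R$ for $a\in S_i$. The objective is
$$\mathcal L=\frac1K\sum_{i=1}^K\mathcal L_i,\qquad \mathcal L_i(W)=\frac1{2n}\sum_{a\in S_i}(f(W,x_a)-y_a)^2 .$$

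**Deep ReLU network.** We use the scalar-output network of [2],
$$f(W,x)=v^\top\sigma(W_L\cdots\sigma(W_1x)),\qquad \sigma(z)=\max(z,0).$$
All hidden layers have width $m$. The entries of $W(0)$ are independent $\mathcal N(0,2/m)$, and $v\sim\mathcal N(0,I/d)$ stays fixed. We use the coordinates $w=\sqrt{mL/(2d)}\,(W-W(0))$ and write $f_a(w)=f(W,x_a)$.

Let $\kappa_0(u)=1-\arccos(u)/\pi$ and $\kappa_1(u)=1/\pi+\int_0^u\kappa_0$. With $\rho_0=u$ and $\rho_{l+1}=\kappa_1(\rho_l)$, the normalized tangent kernel and its Gram matrix are
$$\Theta(u)=\frac1L\sum_{l=0}^{L-1}\rho_l\prod_{j=l}^{L-1}\kappa_0(\rho_j),\qquad H_{ab}=\Theta(\langle x_a,x_b\rangle).\tag{1}$$

**Algorithm description.** In *Local (S)GD*, each client takes gradient steps in $W$, on $\mathcal L_i$ or on the loss of a uniformly sampled local example. The step sizes $\eta_t$ are shared and fixed in advance. The models are averaged every $\tau$ steps, for $T=R\tau$ steps in total.

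In the two more general classes, each client keeps a list of vectors, initially containing only $0$. In a *round*, each client selects one of its vectors, and the average is appended to all lists. The output is the last average. Exchanging several vectors counts as several rounds.

A *uniform method of size $B$* performs at most $B$ operations. An operation is a round, appending $\nabla\mathcal L_i(w)$ for a listed $w$, or appending a linear combination with coefficients in $[-B,B]$. All clients use the same operations, list positions and coefficients. These may depend arbitrarily on the whole problem. This covers Local GD, SCAFFOLD and FedAc with full gradients and full participation, as well as conjugate gradients.

An *averaging protocol with budget $B$* lets the clients act differently. Between rounds, client $i$ may:

1. append a linear combination of its vectors;
2. append $\nabla f_a(w)$, for $a\in S_i$ and a listed $w$;
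3. announce $f_a(w)$ for such $a$ and $w$, or an inner product of two listed vectors.

Announcements have finite precision, modeled by independent $\mathcal N(0,B^{-2})$ noise. Every choice may depend measurably on all labels, all inner products of inputs within a client, all earlier announcements, and an independent random seed.

Each vector is then formally a linear combination of computed gradients. We require that, whatever is announced, there are at most $B$ operations and each such combination has coefficients of $\ell_1$ norm at most $B$.

This class allows stochastic gradients, line searches, local Gauss–Newton steps and arbitrary reweighting of samples. It excludes access to individual coordinates. Some such restriction is necessary, since a client could otherwise write its dataset into the weights.

## 4 Main Results

We use the assumption of [2], together with a normalization of the labels.

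**Assumption 1.** The inputs are unit vectors, $\|x_a-x_b\|\ge\phi$ for $a\ne b$, where $\phi\in(0,1]$, and $\frac1N\sum_ay_a^2\le1$.

In the lower bounds, $K$ is even. We begin with the algorithm of [2].

**Theorem 1 (Local GD and Local SGD).** Let $\phi\le1/(10L)$ and $d\ge\max\{N,800\}$. There is a dataset satisfying Assumption 1, with labels $\pm1$, for which the following holds. Take any $\tau$, any step sizes $0\le\eta_t\le4d/(mL)$, any $\epsilon<1/32$, and
$$R\le\frac{N}{6L\phi}\log\frac1{32\epsilon}.$$
If $m\ge\operatorname{poly}(N,d,T,1/\epsilon)$, then with probability at least $0.99$ over the initialization, $\mathcal L(W(0))\le9/8$ and $\mathbb E\,\mathcal L(W(T))\ge\epsilon$. The expectation is over the sampled examples.

The proof is in Appendix B. On this dataset, the linearized local iteration diverges once the step size exceeds our range by a factor greater than $10/9$. In the linearized model, Lemma 2(c) shows that $\tau=1$ already attains the bound up to a factor $O(\log N)$.

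**Theorem 2 (Uniform methods).** Let $k$ be a divisor of $n$ with $k\le c(N/\phi)^{1/3}$. There is a dataset satisfying Assumption 1, with labels $\pm1$, for which the following holds. Let $d$ be large enough in terms of $N,B$, and let $m$ be large enough in terms of $N,B,d$. With probability at least $0.99$, every uniform method of size $B$ with fewer than $k$ rounds has loss at least $1/(5k)$.

The proof is also in Appendix B. Our main construction removes the polynomial dependence on $1/\phi$.

**Theorem 3 (A protocol nearly independent of separation).** Let $\Lambda=\log(2N/\phi)$ and $\epsilon\in(0,1)$. There is an averaging protocol with budget $\operatorname{poly}(N,1/\phi,1/\epsilon)$ and
$$R\le CN^{1/3}\big(\Lambda^5+\Lambda^2\log(1/\epsilon)\big)$$
rounds with the following guarantee. On every dataset satisfying Assumption 1, if $m\ge\operatorname{poly}(N,d,1/\phi,1/\epsilon)$, it reaches loss at most $\epsilon$ with probability at least $0.9$.

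The proof is in Appendix C. The protocol makes one batch of announcements per round, so charging for these only doubles $R$. Its exponent is optimal.

**Theorem 4 (All averaging protocols).** Let $N\ge C$, $d\ge\operatorname{poly}(N,B)$ and $m\ge\operatorname{poly}(N,B,d)$. For every averaging protocol with budget $B$ and at most $cN^{1/3}/\log N$ rounds, there is a dataset satisfying Assumption 1 with $\phi=1$ on which its loss is at least $10^{-4}$ with probability at least $0.8$.

The proof is in Appendix D. The dataset also satisfies Assumption 1 for every smaller $\phi$.

**Comparison to related bounds on Local SGD.** The step size $\eta\asymp dn^2/(m\phi\tau)$ of [2, Theorem 1] lies in our range once $\tau\ge Cn^2/\phi$. Hence the rate $e^{-\Omega(R)}$ stated there cannot hold with an absolute constant. The constant must be $O(\phi/(nK))$, at all sufficiently large widths. The same limit applies to the expected loss of Local SGD.

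**Comparison to general least squares.** Applied to the linearized network, the optimal general-purpose rate [18] gives $\tilde O((N/\phi)^{1/3})$ rounds. Theorem 3 improves this by $\phi^{-1/3}$, up to logarithms. The lower bound of [18] shows that such a gain must use the structure of the kernel.

## 5 Overview of Proof Techniques

### 5.1 Main Technique

**Label skew.** Give half of the clients label $+1$ and the others label $-1$, on nearly identical inputs. Each client fits its data by a short move, and these moves almost cancel when averaged. Several copies of this example produce prescribed eigenvalues, on which a uniform method gains only one polynomial degree per round.

**Preconditioning by random partitions.** From constant-factor estimates of the distances between inputs, we build a matrix $Q$ with
$$Q\succeq H^{-1},\qquad \operatorname{tr}(QH)=O(N\Lambda^4).$$
The preconditioned matrix has eigenvalues at least one and nearly linear trace. Krylov methods therefore need only $\tilde O(N^{1/3})$ products.

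**Exact embedding.** We place an arbitrary $k\times k$ symmetric contraction inside the cross-client block of $H$, using $O(k^3\log^3k)$ well-separated points. We invert $\Theta$ on the inner products, so the nonlinear terms of the kernel reveal nothing about the hidden matrix.

### 5.2 Sketch of the Proof

All four proofs use two lemmas, proved in Appendix A.

**Lemma 1 (Linearization, from [8, 9, 10]).** Fix unit inputs, $D\ge1$ and $\delta\in(0,1)$. Suppose $m\ge\operatorname{poly}(N,d,D,1/\delta)$. With probability at least $0.99$, we have $\sum_af_a(0)^2\le200N/d$, and there are vectors $\psi_a$ with Gram matrix $H$ such that
$$\|\nabla f_a(w)-\psi_a\|\le\delta,\qquad |f_a(w)-f_a(0)-\langle\psi_a,w\rangle|\le\delta$$
for all $a$ and all $\|w\|\le D$.

**Lemma 2 (Kernel bounds).** We have $\Theta(u)=\sum_{p\ge0}\Theta_pu^p$ with $\Theta_p>0$ and $\sum_p\Theta_p=1$. There is $c_0=c_0(L)\in(0,1]$ such that, for any unit inputs:

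- (a) $H\succeq c_0t^{-1}\big(e^{-t\theta_{ab}}\big)_{a,b}$ for all $t\ge1$;
- (b) $c_0\theta_{ab}/2\le\Delta_{ab}^\top H\Delta_{ab}=2(1-H_{ab})\le2L\|x_a-x_b\|\le2L\theta_{ab}$;
- (c) under Assumption 1, $\lambda_{\min}(H)\ge c_0\phi/(2\log2N)$.

One round computes one product with $H$. The difficulty in Theorem 3 is that the distances across clients are unknown. We learn them from coarse to fine, using $H_j=H+2^{-j}I$.

**Step 1: Precondition.** From estimates of $\theta_{ab}+2^{-j}$, build a preconditioner for $H_j$.

**Step 2: Refine.** Use it to generate a few random vectors with covariance approximately $H_j$. By Lemma 2(b), their squared coordinate differences estimate $\theta_{ab}+2^{-j-1}$ within a fixed factor. This factor does not grow with $j$.

**Step 3: Solve.** After $O(\Lambda)$ levels, $2^{-j}\le\lambda_{\min}(H)$. The preconditioner now works for $H$ itself.

## 6 Discussion and Future Works

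We determined the round complexity of lazy training by averaging protocols, up to logarithmic factors. Three questions remain.

**Leaving the lazy regime.** Our lower bounds do not cover unstable step sizes, feature learning, or coordinatewise methods such as Adam.

**Dimension and depth.** The hard datasets have dimension at least $N$, and we fixed the depth. The complexity may be smaller in low dimension or at growing depth. We did not optimize the widths, and the width in Theorem 2 is not claimed to be polynomial.

**Privacy.** The protocol of Theorem 3 reveals labels and approximate distances. We do not know whether a private protocol can match it.

## Appendix A. Proofs of Lemmas 1 and 2

### A.1 Proof of Lemma 1

We use two published facts.

First, suppose $m\ge\operatorname{poly}(1/\delta')\log(2N/p)$. Then with probability at least $1-p$, the Gram matrix $\hat H$ of the vectors $\nabla f_a(0)$ is entrywise within $\delta'$ of $H$. This is [9, Theorem 3.1], after subtracting the last-layer term, which concentrates by [10].

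Second, let $\omega\le1/\operatorname{polylog}m$. With probability $1-Ne^{-\Omega(m\omega^{2/3})}$, we have $\|\nabla f_a(w)-\nabla f_a(0)\|\le\omega^{1/3}\operatorname{polylog}m$ for all $a$ whenever $\max_l\|W_l-W_l(0)\|\le\omega$. This is [8, Theorem 5(a)]; for the present architecture see [2, Lemma 3]. We take $\omega=D\sqrt{2d/(mL)}$.

Write the matrix with columns $\nabla f_a(0)$ as $U\hat H^{1/2}$, where $U^\top U=I$. Let the $\psi_a$ be the columns of $UH^{1/2}$. Since $\|\hat H^{1/2}-H^{1/2}\|\le\|\hat H-H\|^{1/2}$, polynomial width gives $\|\nabla f_a(w)-\psi_a\|\le\delta/D$ on the ball. Integrating along a segment gives the bound on $f_a$.

Finally, each layer preserves the expected squared norm, so $\mathbb Ef_a(0)^2=1/d$. Markov's inequality bounds the initial outputs, with failure probability $0.005$. ∎

### A.2 Proof of Lemma 2

The functions $\kappa_0=\frac12+\frac1\pi\arcsin$ and $\kappa_1$ have nonnegative Taylor coefficients summing to one. So does every summand of (1). The odd coefficients of $\kappa_0$ are of order $p^{-3/2}$.

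The constant and linear coefficients of $\kappa_0(\rho_1)$ are positive. Hence the summand $l=0$ dominates $c\,u(1+u)\kappa_0(u)$ coefficientwise. The summand $l=1$ has a positive constant term. Therefore $\Theta_p\ge c(p+1)^{-3/2}$ for all $p\ge0$.

**(a)** The function $F(u)=e^{-t\arccos u}$ solves $(1-u^2)F''-uF'=t^2F$. Its Taylor coefficients thus satisfy $F_0=e^{-\pi t/2}$, $F_1=tF_0$, $F_2=t^2F_0/2$, and, for $p\ge1$,
$$\frac{F_{p+2}}{F_p}=\frac{p^2+t^2}{(p+1)(p+2)}\le\Big(\frac p{p+2}\Big)^{3/2}\Big(1+\frac{t^2}{p^2}\Big).$$
The product of $1+t^2/p^2$ equals $\cosh(\pi t/2)$ over odd $p$, and $\sinh(\pi t/2)/(\pi t/2)$ over even $p\ge2$. It follows that $F_p\le tp^{-3/2}$ for $p\ge1$.

So $\Theta-c_0F/t$ has nonnegative coefficients for a suitable $c_0$ and all $t\ge1$. The Schur product theorem gives (a).

**(b)** Part (a) with $t=1$ gives the lower bound, since $2(1-e^{-\theta})\ge\theta/2$ on $[0,\pi]$. For the upper bound, $\kappa_1(u)\ge u$ implies $\rho_l\ge\cos\theta_{ab}$ for all $l$. Thus
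$$1-H_{ab}\le1-\cos\theta_{ab}+L\theta_{ab}/\pi\le(1+L/2)\|x_a-x_b\|\le L\|x_a-x_b\|.$$

**(c)** Take $t=\log(2N)/\phi$ in (a). The matrix $(e^{-t\theta_{ab}})$ has unit diagonal and off-diagonal entries at most $1/(2N)$, so it is at least $I/2$. ∎

## Appendix B. Proofs of Theorems 1 and 2 (Local Methods)

### B.1 The datasets

Let $s_i=1$ for half of the clients and $s_i=-1$ for the rest. All labels of client $i$ equal $s_i$. Divide each client's samples into $k$ equal groups, and let $g(a)\in[k]$ be the group of sample $a$.

Choose unit vectors $c_g^+,c_g^-$ at angle $\vartheta_g\in[0,\pi/2]$, using orthogonal planes for different $g$. Choose orthonormal vectors $o_a$ orthogonal to these planes. With $\rho=1-\phi^2/2$, set
$$x_a=\sqrt\rho\,c^{s_i}_{g(a)}+\sqrt{1-\rho}\,o_a\qquad(a\in S_i).$$
These $N$ points satisfy Assumption 1 and span at most $N$ dimensions. Put $\beta=1-\Theta(\rho)$. Lemma 2 gives $0<\beta\le L\phi$.

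### B.2 Proof of Theorem 1

Take $k=1$ and $\vartheta_1=0$, so that $H=(1-\beta)\mathbf 1\mathbf 1^\top+\beta I$. Apply Lemma 1 with $D=3\sqrt N\,T+1$ and $\delta=\sqrt{2\epsilon}/(9DT)$. The initial outputs have root mean square at most $1/2$, so the initial loss is at most $9/8$. In the coordinates $w$, the step sizes are $\gamma_t=\eta_tmL/(2d)\le2$.

**Step 1: Reduction to the linear model.** Run the same algorithm, with the same samples, on the predictions $f_a(0)+\langle\psi_a,w\rangle$. Each step is an affine map. Its linear part has norm at most $1$ and its constant part has norm at most $3\sqrt N$. All linear iterates therefore have norm at most $D-1$.

On the ball of radius $D$, a true step differs from a linear step by at most $8D\delta$. By induction, the two runs stay within $8DT\delta\le1$ of each other. Their predictions differ by at most $9DT\delta=\sqrt{2\epsilon}$.

Since the steps are affine and the samples are fresh, the expected linear run equals the full-gradient linear run.

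**Step 2: One round of the full-gradient linear run.** Let $u_i$ be the mean residual of client $i$ at the start of the round. Write its total local update as $\sum_{a\in S_i}\alpha_a\psi_a$, and put $A_i=\sum_{a\in S_i}\alpha_a$. This update changes the local mean residual by $hA_i$, where $h=1-\beta+\beta/n\in[0.9,1]$.

Each local step multiplies the local mean residual by $1-\gamma_th\in[-1,1]$. Hence $A_i=-\chi u_i$, where
$$\chi=\frac1h\Big(1-\prod_t(1-\gamma_th)\Big)\in[0,20/9]$$
is the same for all clients. After averaging, $u_i$ becomes
$$u_i+\frac{1-\beta}K\sum_jA_j+\frac\beta NA_i .$$
The middle term cancels in the contrast $z=\frac1K\sum_is_iu_i$. So one round multiplies $z$ by $1-\chi\beta/N\ge e^{-3L\phi/N}$.

**Step 3: Conclusion.** Initially $|z|\ge1/2$. After $R$ rounds, $|z|\ge\frac12\sqrt{32\epsilon}=2\sqrt{2\epsilon}$. By Step 1, the contrast $\tilde z$ of the true run satisfies $|\mathbb E\tilde z|\ge\sqrt{2\epsilon}$. Since $\mathcal L\ge\tilde z^2/2$, we obtain $\mathbb E\mathcal L\ge\epsilon$. ∎

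### B.3 Proof of Theorem 2

**Step 1: Prescribing eigenvalues.** For $z\in\mathbb R^k$, let
$$\Psi_i[z]=s_i\sum_{a\in S_i}z_{g(a)}\psi_a,\qquad \Psi[z]=\sum_i\Psi_i[z].$$
For $a\in S_i$ in group $g$, direct calculation gives
$$\langle\psi_a,\Psi[z]\rangle=s_i\lambda_gz_g,\qquad \langle\psi_a,\Psi_i[z]\rangle=s_i\Big(b_1z_g+b_2\sum_hz_h\Big),\tag{2}$$
where $b_1=\beta+\frac nk(1-\beta-\Theta_0)$, $b_2=\frac nk\Theta_0$, and
$$\lambda_g=\beta+\frac N{2k}\big(\Theta(\rho)-\Theta(\rho\cos\vartheta_g)\big).$$
As $\vartheta_g$ varies, $\lambda_g$ covers $[\beta,\Theta_1N/(4k)]$. If $k^3\le\Theta_1N/(16L\phi)$, we can therefore choose $\lambda_g=(2g-1)^2\beta$.

**Step 2: One degree per round.** Run the method, with the same coefficients, on the predictions $\langle\psi_a,w\rangle$. Let $V_r=\{(p(\lambda_g))_g:\deg p\le r\}$ and $V_{-1}=\{0\}$.

We claim that after $r$ rounds each list entry has the form $\Psi[z]+\Psi_i[z']$, with $z\in V_{r-1}$ and $z'\in V_r$ independent of $i$. Linear combinations preserve this form. By (2), the local gradient at such a point is $\Psi_i[z'']$ with $z''\in V_r$. A round produces $\Psi[z+z'/K]$. The claim follows by induction.

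After $R<k$ rounds, the residuals are therefore $-s_ip(\lambda_g)$ for a polynomial $p$ with $p(0)=1$ and $\deg p<k$.

**Step 3: Interpolation.** Lagrange's formula gives $1=\sum_g\ell_g\,p(\lambda_g)$, where
$$\frac1{|\ell_g|}=\prod_{h\le k,\,h\ne g}\Big|1-\frac{(2g-1)^2}{(2h-1)^2}\Big|\ge\frac{\pi(2g-1)}4 .$$
For the inequality, extend the product to all $h\ne g$ and use $\cos(\pi x/2)=\prod_{h\ge1}(1-x^2/(2h-1)^2)$. Thus $\sum_g\ell_g^2\le2$, and Cauchy–Schwarz gives $\sum_gp(\lambda_g)^2\ge1/2$. The loss of the linear run is at least $1/(4k)$.

**Step 4: The true network.** All vectors in the linear run are bounded in terms of $N$ and $B$. Apply Lemma 1 on a larger ball. By induction over the operations, the two runs differ by at most $C(N,B)(\delta+d^{-1/2})$, uniformly over all methods of size $B$. For small $\delta$ and large $d$, the true loss is at least $1/(5k)$. ∎

## Appendix C. Proof of Theorem 3 (The Protocol)

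Let $J$ be the least integer with $2^{-J}\le c_0\phi/(2\log2N)$. Then $J=O(\Lambda)$ and $H\succeq2^{-J}I$. Put $H_j=H+2^{-j}I$ and $C_1=6L/c_0$. Call a metric $\varrho$ on $[N]$ *$j$-accurate* if
$$C_1^{-1}(\theta_{ab}+2^{-j})\le\varrho_{ab}\le C_1(\theta_{ab}+2^{-j})\qquad(a\ne b).\tag{3}$$

### C.1 Proofs of technical lemmas

The first lemma turns approximate distances into a preconditioner.

**Lemma 3 (Preconditioner).** Let $0\le j\le J$, and let $\varrho$ be $j$-accurate. Put $\ell=\log(N^22^J)$ and $r_s=C_1(\ell+1)2^{-s}$. Define
$$p^s_{ab}=\frac{e^{-\varrho_{ab}/r_s}}{\sum_{b'}e^{-\varrho_{ab'}/r_s}},\qquad G_s=\sum_{a,b}p^s_{ab}\Delta_{ab}\Delta_{ab}^\top,\qquad Q_j=\frac{j+1}{c_0}\Big(2I+e^2\sum_{s=0}^{j-1}2^sG_s\Big).$$
Then $Q_j\succeq H_j^{-1}$ and $\operatorname{tr}(Q_jH_j)\le CN\Lambda^4$. For $j=0$ no metric is needed.

*Proof.* **Step 1: Nested partitions.** At each arrival of a Poisson process of rate $\pi$, draw a standard Gaussian vector $g$ and split the inputs by the sign of $\langle g,x_a\rangle$. Let $\mathcal P_s$ be the resulting partition at time $2^s$. One split separates $a$ and $b$ with probability $\theta_{ab}/\pi$. So they share a cell of $\mathcal P_s$ with probability $e^{-2^s\theta_{ab}}$.

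For $0\le s<j$, let $\Pi_s$ be the orthogonal projection onto vectors that are constant on the cells of $\mathcal P_s$. Set $\Pi_{-1}=0$ and $\Pi_j=I$. The same-cell indicator matrix of $\mathcal P_s$ dominates $\Pi_s$. Lemma 2(a), and the ridge when $s=j$, give
$$H_j\succeq c_02^{-s}\,\mathbb E\Pi_s\qquad(0\le s\le j).$$
Averaging over $s$, we get
$$H_j\succeq\frac{c_0}{j+1}\mathbb EX,\qquad X=\sum_{s=0}^j2^{-s}(\Pi_s-\Pi_{s-1}).$$
The partitions are nested, so the differences are mutually orthogonal projections summing to $I$. Hence
$$X^{-1}=\sum_{s=0}^j2^s(\Pi_s-\Pi_{s-1})=I+\sum_{s=0}^{j-1}2^s(I-\Pi_s).$$
Matrix inversion is operator convex, so
$$H_j^{-1}\preceq\frac{j+1}{c_0}\Big(I+\sum_{s=0}^{j-1}2^s\,\mathbb E(I-\Pi_s)\Big).\tag{4}$$

**Step 2: Replacing the partitions.** Fix $s<j$. By a union bound, except with probability $2^{-J}$, any two points $a,a'$ in one cell satisfy $\theta_{aa'}\le\ell2^{-s}$. They then satisfy $\varrho_{aa'}\le r_s$. The triangle inequality gives $p^s_{a'b}\le e^2p^s_{ab}$ for every $b$.

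On this event, take a cell $\mathcal C$, a point $a'\in\mathcal C$, and a vector $z$ with mean $\bar z$ on $\mathcal C$. The mean minimizes squared deviation, so
$$\sum_{a\in\mathcal C}(z_a-\bar z)^2\le\sum_bp^s_{a'b}\sum_{a\in\mathcal C}(z_a-z_b)^2\le e^2\sum_{a\in\mathcal C}\sum_bp^s_{ab}(z_a-z_b)^2 .$$
Summing over cells gives $I-\Pi_s\preceq e^2G_s$. Therefore $\mathbb E(I-\Pi_s)\preceq e^2G_s+2^{-J}I$. Substituting in (4) proves $H_j^{-1}\preceq Q_j$.

**Step 3: The trace.** The denominator of $p^s_{ab}$ is at least $1$, because $\varrho_{aa}=0$. Thus
$$\sum_bp^s_{ab}\,\varrho_{ab}/r_s\le-\sum_bp^s_{ab}\log p^s_{ab}\le\log N.$$
By Lemma 2(b) and (3), $\Delta_{ab}^\top H_j\Delta_{ab}\le2LC_1\varrho_{ab}$. Hence $2^s\operatorname{tr}(G_sH_j)=O(N\ell\log N)$. Since $\operatorname{tr}H_j\le2N$ and $j,\ell=O(\Lambda)$, the trace bound follows. ∎

The next lemma is the standard outlier argument [17, 18], extended to square roots and inexact products.

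**Lemma 4 (Krylov computation).** Let $M\succeq I$ be an $N\times N$ matrix with $\operatorname{tr}M\le\mathcal T$, and let $\varepsilon\in(0,1/2)$. Suppose products of $M$ with unit vectors are available with error at most $\xi=1/\operatorname{poly}(\mathcal T/\varepsilon)$. Then, for any $g$, both $M^{-1}g$ and $M^{1/2}g$ can be computed to error $\varepsilon\|g\|$ with $O(\mathcal T^{1/3}\log(\mathcal T/\varepsilon))$ products.

*Proof.* First suppose the products are exact, and put $\varepsilon'=\varepsilon/\mathcal T$. At most $\mathcal T^{1/3}$ eigenvalues $\lambda$ exceed $\mathcal T^{2/3}$. Multiply their factors $1-x/\lambda$ by a Chebyshev polynomial for $[1,\mathcal T^{2/3}]$, normalized at zero, of degree $\lceil\mathcal T^{1/3}\log(2/\varepsilon')\rceil$. The product $p$ has positive roots, $p(0)=1$, and $\|p(M)\|\le\varepsilon'$.

Let $r=\deg p$. With $r$ products we learn $M$ on $\mathcal K=\operatorname{span}(g,\dots,M^{r-1}g)$. For $t\ge0$, let $z_t$ minimize $\|(M+t^2I)z-g\|$ over $z\in\mathcal K$.

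The polynomial $1-p(x)/p(-t^2)$ is divisible by $x+t^2$, and $|p(-t^2)|\ge1$. So this minimum is at most $\varepsilon'\|g\|$, and
$$\|z_t-(M+t^2I)^{-1}g\|\le\frac{\varepsilon'\|g\|}{1+t^2}.$$
Output $z_0$ and $\frac2\pi M\int_0^\infty z_t\,dt$. Both have the required accuracy, because $M^{-1/2}=\frac2\pi\int_0^\infty(M+t^2I)^{-1}dt$ and $\|M\|\le\mathcal T$.

For inexact products, build an orthonormal basis $v_1,v_2,\dots$ by Gram–Schmidt. On receiving the reply $u_i$ to $v_i$, replace its component along each earlier $v_h$ by $\langle u_h,v_i\rangle$. Let $V$ have columns $v_i$, and let $E$ collect the errors of the corrected replies. Then $\|E\|\le N\xi$ and $V^\top E$ is symmetric.

The corrected replies are exact products with the symmetric matrix
$$\tilde M=M+EV^\top+VE^\top-VV^\top EV^\top,\qquad\|\tilde M-M\|\le3N\xi.$$
Since $N\le\mathcal T$, we have $\tilde M\succeq I/2$ and $\operatorname{tr}\tilde M\le2\mathcal T$. Apply the exact procedure to $2\tilde M$, with accuracy $\varepsilon/4$. Conclude using $\|\tilde M^{-1}-M^{-1}\|\le6N\xi$ and $\|\tilde M^{1/2}-M^{1/2}\|\le\sqrt{3N\xi}$. ∎

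### C.2 Proof of Theorem 3

**Step 1: One product per round.** Given a public vector $\alpha$, client $i$ submits $K\sum_{a\in S_i}\alpha_a\nabla f_a(0)$. The average is $u=\sum_a\alpha_a\nabla f_a(0)$. The clients announce all $\langle\nabla f_a(0),u\rangle$. By Lemma 1, these equal $(H\alpha)_a$ up to $3\delta\|\alpha\|_1$ and the announcement noise.

**Step 2: Learning the distances.** Start with $Q_0=2I/c_0$. Suppose $j<J$ and $Q_j$ satisfies the conclusions of Lemma 3. Then $M=Q_j^{1/2}H_jQ_j^{1/2}$ satisfies the hypotheses of Lemma 4 with $\mathcal T=CN\Lambda^4$.

Draw $n_0=O(\Lambda)$ fresh independent vectors $g_i$, uniform in $\{\pm1\}^N$. Use Lemma 4 to compute $\hat g_i$ with $\|\hat g_i-M^{1/2}g_i\|\le1/10$. Set
$$\hat\varrho_{ab}=\frac1{n_0}\sum_{i=1}^{n_0}\langle Q_j^{-1/2}\Delta_{ab},\hat g_i\rangle^2 .$$

Let $z=Q_j^{-1/2}\Delta_{ab}$. Then $\|M^{1/2}z\|^2=\Delta_{ab}^\top H_j\Delta_{ab}$ and $\|z\|\le\|M^{1/2}z\|$. By [24], the average of $\langle M^{1/2}z,g_i\rangle^2$ lies in $[\frac12,\frac32]\cdot\|M^{1/2}z\|^2$, except with probability $2e^{-cn_0}$. Using $\hat g_i$ changes the square root of this average by at most $\|z\|/10$.

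So, except with probability $0.01/J$, all pairs satisfy
$$\tfrac13\Delta_{ab}^\top H_j\Delta_{ab}\le\hat\varrho_{ab}\le3\Delta_{ab}^\top H_j\Delta_{ab}.$$
By Lemma 2(b), $\hat\varrho$ then satisfies (3) with $j+1$ in place of $j$.

The function $\theta_{ab}+2^{-j-1}\mathbf 1_{a\ne b}$ is a metric. Hence the shortest-path metric of $\hat\varrho$ satisfies the same bounds, and is $(j+1)$-accurate. Lemma 3 now gives $Q_{j+1}$.

All levels together use $O(Jn_0\mathcal T^{1/3}\Lambda)=O(N^{1/3}\Lambda^5)$ rounds.

**Step 3: Fitting the labels.** Since $H_J/2\preceq H\preceq H_J$, the matrix $M=2Q_J^{1/2}HQ_J^{1/2}$ satisfies $M\succeq I$ and $\operatorname{tr}M\le2\mathcal T$. Moreover, $H^{-1}=2Q_J^{1/2}M^{-1}Q_J^{1/2}$, and
$$I\preceq Q_j\preceq2^J\mathcal T I\qquad(0\le j\le J).\tag{5}$$

The clients announce $f(0)=(f_a(0))_a$. By Lemma 1, $\|y-f(0)\|=O(\sqrt N)$. Lemma 4, with inverse-polynomial accuracy, gives $\alpha$ such that
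$$\|H\alpha-(y-f(0))\|\le\sqrt\epsilon/2,\qquad\|\alpha\|_1\le\operatorname{poly}(N/\phi).$$
This takes $O(N^{1/3}\Lambda^{4/3}(\Lambda+\log(1/\epsilon)))$ rounds.

One more round forms $w=\sum_a\alpha_a\nabla f_a(0)$. Take $D\ge2\|\alpha\|_1$ in Lemma 1. Each residual then differs from the corresponding entry of $H\alpha-y+f(0)$ by at most $\delta(1+\|\alpha\|_1)$. For inverse-polynomial $\delta$, the loss is at most $\epsilon$.

**Step 4: The budget.** By (5), the number of operations, the coefficient norms, and the inverse of the required precision are all bounded by a polynomial in $N,1/\phi,1/\epsilon$ that does not depend on $B$. Take $B$ and $1/\delta$ to be sufficiently larger polynomials. Then all announcements are accurate enough with probability at least $0.99$. The protocol stops if it would exceed its budget or round limit, which happens only on a failure event. The total failure probability is at most $0.03$. ∎

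## Appendix D. Proof of Theorem 4 (Optimality)

### D.1 Proofs of technical lemmas

Let $\mathcal W_k(p)$ be the law of $X^\top X$, where $X\in\mathbb R^{p\times k}$ has independent standard Gaussian entries. Put
$$b=\mathbf 1/\sqrt k,\qquad \Sigma=I-(1-k^{-1/2})bb^\top.$$
The next lemma uses the conditioning argument of [19]. Shrinking the direction $b$ makes the system hard already at constant accuracy.

**Lemma 5 (A hard linear system).** Let $k\ge200$ and $0<\mu\le10^{-5}k^{-2}$. Let $A=\Sigma Y\Sigma/(9k)$ with $Y\sim\mathcal W_k(k-1)$. Any randomized algorithm making at most $k/100-1$ products with $A$ finds $z$ with $\|(A+\mu I)z-b\|\le1/42$ with probability at most $0.14$.

*Proof.* **Step 1: A solution has a small Rayleigh quotient.** Up to sign, the unit null vector $\nu$ of $Y$ is uniform on the sphere. The density of $\sqrt k\langle\nu,b\rangle$ is at most $1/\sqrt{2\pi}$. So $\sqrt k|\langle\nu,b\rangle|\ge1/20$ with probability at least $0.96$. On this event, the unit null vector $\nu'\propto\Sigma^{-1}\nu$ of $A$ has $|\langle\nu',b\rangle|\ge1/21$.

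If $z$ is a solution, projecting its residual on $\nu'$ gives $\mu\|z\|\ge1/42$. Therefore
$$z^\top Az\le z^\top(A+\mu I)z\le\tfrac{43}{42}\|z\|\le43\mu\|z\|^2<\frac{\|z\|^2}{1800k^2}.\tag{6}$$
Append the query $z$. The event $z^\top Az<\|z\|^2/(1800k^2)$ is then determined by the transcript. We show that it has probability at most $0.1$.

**Step 2: A comparison law.** Suppose instead that $Y\sim\mathcal W_k(k+1)$. Its density on the positive cone is proportional to $e^{-\operatorname{tr}Y/2}$, so $\Pr(Y\succeq xI)=e^{-kx/2}$. Also $1/(b^\top Y^{-1}b)\sim\chi^2_2$.

With probability at least $0.98$, we thus have $\|Y^{-1}\|\le50k$ and $b^\top Y^{-1}b\le50$. Since $\Sigma^{-1}=I+(\sqrt k-1)bb^\top$, this gives $\|Y^{-1/2}\Sigma^{-1}\|\le2\sqrt{50k}$. Hence $A\succeq I/(1800k^2)$. Under this law the event has probability at most $0.02$.

**Step 3: The transcripts are close.** Products with $A$ can be computed from products with $Y$. We may assume that there are $r\le k/100$ orthonormal queries to $Y$.

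In an orthonormal basis starting with the first query, $Y\sim\mathcal W_k(p)$ has the Bartlett decomposition
$$Y=\begin{pmatrix}\zeta&\sqrt\zeta\,g^\top\\ \sqrt\zeta\,g&gg^\top+Y'\end{pmatrix},$$
with independent $\zeta\sim\chi^2_p$, $g\sim\mathcal N(0,I_{k-1})$ and $Y'\sim\mathcal W_{k-1}(p-1)$. The first reply reveals $(\zeta,g)$, and later queries amount to queries to $Y'$.

By induction, the transcript is a function of the seed, independent Gaussian vectors, and independent $\zeta_i\sim\chi^2_{p+1-i}$ for $i\le r$. This function does not depend on $p$.

For these variables, the likelihood ratio of $p=k+1$ against $p=k-1$ is $\prod_i\zeta_i/(k-i)$. Its second moment under $p=k-1$ is
$$\prod_{i=1}^r\Big(1+\frac2{k-i}\Big)\le e^{2/99}.$$
The total variation distance is thus at most $\frac12\sqrt{e^{2/99}-1}<0.08$. The success probability is at most $0.04+0.02+0.08$. ∎

We now realize such a system with the ReLU kernel.

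**Lemma 6 (Exact embedding).** For $q\ge2$ there are $t,u\in\mathbb R^q$, a symmetric $P\in\mathbb R^{q\times q}$, and $0<\mu\le C(\log q)^3/q$ with
$$u^\top t=1,\qquad Pu=(1+\mu)t,\tag{7}$$
such that the following holds. For every symmetric $Z\in\mathbb R^{k\times k}$ with $\|Z\|\le1$, there are $2kq$ unit vectors at pairwise distance at least $1$ whose kernel matrix is
$$\Theta_0\mathbf 1\mathbf 1^\top+\Theta_1\begin{pmatrix}I_k\otimes P&Z\otimes tt^\top\\ Z\otimes tt^\top&I_k\otimes P\end{pmatrix}.\tag{8}$$
The inner products within each half do not depend on $Z$.

*Proof.* **Step 1: The inputs.** Since $\Theta_1>0$, there is a power series $\Gamma(z)=\sum_{p\ge1}\Gamma_pz^p$ with $\Gamma_1=1$ and
$$\Theta(\Gamma(z))=\Theta_0+\Theta_1z$$
near zero. Let $\bar\Gamma(z)=\sum_p|\Gamma_p|z^p$. Choose a constant $t_0>0$ such that this identity holds for $|z|\le4t_0^2$ and $\bar\Gamma(4t_0^2)\le1/2$.

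Put $\xi_j=\cos((2j-1)\pi/(2q))$ and $t_j=t_0\xi_j$. Consider
$$\sum_{p\ge1}\begin{pmatrix}|\Gamma_p|I_k&\Gamma_pZ^{\circ p}\\ \Gamma_pZ^{\circ p}&|\Gamma_p|I_k\end{pmatrix}\otimes t^{\circ p}(t^{\circ p})^\top .$$
Each term is positive semidefinite, because $Z^{\circ p}$ is a principal submatrix of $Z^{\otimes p}$ and so has norm at most $1$. All entries of the sum have absolute value at most $1/2$. Increase its diagonal entries to $1$. The result is the Gram matrix of unit vectors at pairwise distance at least $1$.

**Step 2: The kernel.** Index each half by $(g,j)\in[k]\times[q]$. Across the halves, the inner product of $(g,j)$ and $(g',j')$ is $\Gamma(Z_{gg'}t_jt_{j'})$. Its kernel value is exactly $\Theta_0+\Theta_1Z_{gg'}t_jt_{j'}$. Within a half, the inner product is $0$ if $g\ne g'$, and $\bar\Gamma(t_jt_{j'})$ if $g=g'$ and $j\ne j'$.

Write $\Theta(\bar\Gamma(z))=\Theta_0+\Theta_1\sum_{p\ge1}h_pz^p$. Then $h_1=1$, $h_p\ge0$, and $\sum_ph_p(4t_0^2)^p\le1/\Theta_1$. So (8) holds with $P=tt^\top+P'$, where
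$$P'=\sum_{p\ge2}h_p\,t^{\circ p}(t^{\circ p})^\top+\frac1{\Theta_1}\operatorname{diag}\big(1-\Theta(\bar\Gamma(t_j^2))\big)\succ0 .$$

**Step 3: The weights.** Let $u$ minimize $u^\top P'u$ subject to $u^\top t=1$, and let $\mu>0$ be the minimum. The optimality condition is $P'u=\mu t$, which gives (7).

To bound $\mu$, put $s=\lceil\log_4q\rceil<q$. With $T_i$ the Chebyshev polynomials, define
$$\tilde u_j=\frac2{qt_0}\sum_{i=1}^sT_i'(0)\,T_i(\xi_j).$$
Discrete orthogonality gives $\sum_j\tilde u_jF(\xi_j)=F'(0)/t_0$ for every polynomial $F$ of degree at most $s$. Hence $\tilde u^\top t=1$, and $\tilde u^\top t^{\circ p}=0$ for $2\le p\le s$. Since $|T_i'(0)|\le i$, it also gives $\|\tilde u\|^2\le2s^3/(qt_0^2)$. Therefore
$$\mu\le\tilde u^\top P'\tilde u\le\|\tilde u\|^2\Big(q\sum_{p>s}h_pt_0^{2p}+\frac1{\Theta_1}\Big)\le\frac{q4^{-s}+1}{\Theta_1}\|\tilde u\|^2\le\frac{4s^3}{\Theta_1t_0^2\,q}.\qquad∎$$

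### D.2 Proof of Theorem 4

**Step 1: A random dataset.** Let $k=\lfloor c'N^{1/3}/\log N\rfloor$ and $q=\lfloor N/(2k)\rfloor$. For a small constant $c'$ and large $N$, we have $k\ge200$ and $2kq\ge N/2$. Moreover, Lemma 6 gives $\mu\le10^{-5}k^{-2}$.

Draw $A$ as in Lemma 5. By [25], $\|Y\|\le9k$ except with probability $e^{-k/2}$, and then $0\preceq A\preceq I$. Apply Lemma 6 with $Z=I-A$ on this event, and with $Z=0$ otherwise.

Give the first half of the points to the first $K/2$ clients, and the second half to the others. Give the two halves the label vectors
$$y^\pm=\pm\sqrt{kq}\;b\otimes u/\|u\| .$$
Fill the remaining places with orthonormal points of label $0$, orthogonal to all others. Assumption 1 holds with $\phi=1$. Neither the labels nor the inner products within a client depend on $A$.

**Step 2: The ideal run.** In the *ideal run* of the protocol, replace $\nabla f_a(w)$ by $\psi_a$ and $f_a(w)$ by $\langle\psi_a,w\rangle$.

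Every vector of client $i$ is then a known combination of its own $\psi_a$ and the earlier averages. The $r$-th average is $\sum_a\alpha^r_a\psi_a$, with known coefficients $\alpha^r$. So all announcements can be simulated from the within-client blocks of $H$ and the products $H\alpha^r$.

By (8), each such product costs two products with $A$. If $R\le k/400$, the whole run costs at most $k/100-1$ products.

**Step 3: Its loss.** Let $\alpha$ be the coefficient vector of the output, and let $e=H\alpha-y$. Denote restrictions to the two halves by $\pm$. By (7) and (8),
$$(I_k\otimes u^\top)(e^+-e^-)=2\sqrt{kq}\,\|u\|\,\big((A+\mu I)z-b\big),\qquad z=\frac{\Theta_1(I_k\otimes t^\top)(\alpha^+-\alpha^-)}{2\sqrt{kq}\,\|u\|}.$$
The left side has norm at most $\sqrt2\,\|u\|\|e\|$. By Lemma 5, with probability at least $0.86-e^{-k/2}\ge0.85$,
$$\frac{\|e\|}{\sqrt N}\ge\frac1{42}\sqrt{\frac{2kq}N}\ge\frac1{42\sqrt2}>0.016 .\tag{9}$$
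By averaging, there is a fixed dataset on which the ideal run satisfies $\|e\|/\sqrt N>0.016$ with probability at least $0.85$.

**Step 4: The true network.** For this dataset, fix an initialization satisfying Lemma 1 with $D=2B$. Compare the true and ideal runs on the same seed and the same sequence of announcements. They perform the same operations with the same coefficients.

By induction, each true vector has norm at most $2B$ and is within $B\delta$ of its ideal counterpart. The means of the next announcement, and also the final predictions, therefore differ by at most
$$\varsigma=3B^2\delta+\sqrt{200N/d}.$$
There are at most $B$ announcements, each with noise variance $B^{-2}$. The chain rule bounds the Kullback–Leibler divergence between the two transcripts by $B^3\varsigma^2/2$. By Pinsker's inequality, their total variation distance is at most $B^{3/2}\varsigma/2$.

For polynomially large $d$ and $1/\delta$, this distance is at most $0.01$ and $\varsigma\le0.001$. Including the failure probability of Lemma 1, the true root mean square residual exceeds $0.015$ with probability at least $0.83$. The loss then exceeds $0.015^2/2>10^{-4}$. ∎
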